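\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\begin{document}

\title{\bf\Large A Short Proof of Optimality for Individualized\\ Decision Rules with Conditional Demographic Parity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Individualized decision rules (IDRs) are often required to treat protected groups at similar rates within each level of a legitimate covariate. The main theorem of Cui, Su, Zeng and Zhao (2026) states that the best such rule is an explicit perturbation of the unconstrained optimal rule. Existing arguments for results of this kind establish complementary slackness, either by determining the sign of a multiplier or by analyzing a dual problem. We give a proof that omits this step. The disparity of the perturbed rule lies between those of a feasible competitor and of the unconstrained optimum. It follows that the perturbed rule is at least as good as one of the two, and either outcome suffices. The proof allows a separate tolerance in each stratum, which also corrects a normalization in the original statement.
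\end{abstract}

\noindent{\it Keywords:} Individualized decision rules; Conditional demographic parity; Neyman--Pearson lemma; Threshold rules.

\section{Introduction}

An individualized decision rule (IDR) assigns a treatment on the basis of a person's covariates. The rule with the highest expected outcome treats those whose conditional average treatment effect is positive \citep{qian}. Its treatment rates, however, can differ widely between protected groups. Conditional demographic parity (CDP) limits this difference within each stratum of a legitimate feature. In their Theorem 1, which they designate as their main result, \citet{cui} show that the optimal IDR under approximate CDP is obtained by perturbing the treatment effect, with one scalar multiplier per stratum.

Closely related results are known in fair classification. \citet{corbett} proved that group-specific thresholds are optimal under exact conditional parity. For approximate parity with a prescribed tolerance, there are two main methods of proof. The first uses the generalized Neyman--Pearson lemma, as in \citet{zeng22,zeng24}, whose theorems are the closest earlier results. For inequality constraints, that lemma requires multipliers of the correct sign. The derivation of \citet{cui} is similar: it introduces two nonnegative multipliers, uses a monotonicity lemma, and distinguishes three cases. The second method minimizes a convex dual function and obtains complementary slackness from the optimality conditions \citep{denis,hou,singer}.

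We take a shorter route, in which each competitor is considered together with the unconstrained optimal rule. This note makes three contributions:
\begin{itemize}
\item[(i)] {\it A Shorter Proof:} Optimality follows from one chain of inequalities. We need no monotonicity, no information on the sign of the multiplier, no division into active and inactive constraints, and no duality.
\item[(ii)] {\it Stratum-Specific Tolerances:} One statement gives both assertions of the original theorem and the existence of the multipliers. It also supplies a factor $P(L=l)$ that is missing from the original treatment of approximate CDP.
\item[(iii)] {\it Ties and Estimation Error:} The same comparison covers treatment effects with atoms and inexact decision functions.
\end{itemize}
The pointwise inequality in the proof is that of \citet{np}; see also \citet{everett}. The comparison is modeled on the textbook fact that a concave function of one variable is maximized over an interval at the point nearest to its unconstrained maximizer. We claim neither these ideas nor the threshold form as new. Our contribution is the shorter argument.

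Section 2 sets up the problem, and Section 3 states the theorem and relates it to the original. Section 4 gives the two extensions, and Section 5 compares the methods of proof. The complete proof of the theorem is in Supplementary A.

\section{Preliminaries}

\subsection{Individualized Decision Rules}

Let $\boldsymbol Z=(\boldsymbol X,S,L)$ consist of covariates $\boldsymbol X$, a sensitive attribute $S\in\{0,1\}$, and a legitimate feature $L$ taking values in a finite set $\mathcal L$. The treatment $A\in\{-1,1\}$ has integrable potential outcomes $R(-1)$ and $R(1)$. Put
\[
\delta_R=\delta_R(\boldsymbol Z)=E\{R(1)-R(-1)\mid\boldsymbol Z\}.
\]
Under the usual identification assumptions, this equals $E(R\mid\boldsymbol Z,A=1)-E(R\mid\boldsymbol Z,A=-1)$, where $R$ is the observed outcome.

We identify an IDR $\mathcal D=2I\{f(\boldsymbol Z)>0\}-1$ with its treatment indicator $d=I\{f(\boldsymbol Z)>0\}$. Its value is $E\{R(-1)\}+E(\delta_Rd)$, so the objective is
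\[
E(\delta_Rd)=\sum_{l\in\mathcal L}v_l(d),\qquad v_l(d):=E\{I(L=l)\,\delta_R\,d\}.
\]
The unconstrained optimal rule is $d_0=I(\delta_R>0)$.

\subsection{Fairness in Individualized Decision Rules}

Let $p_l=P(L=l)$ and $\pi(s|l)=P(S=s\mid L=l)$. These are assumed positive, as is necessary for the following definition.

\begin{definition}
($\epsilon$-CDP-IDR). Write
\[
\Delta_l(d)=E(d\mid S=1,L=l)-E(d\mid S=0,L=l).
\]
An $\epsilon$-CDP-IDR is a rule of largest value among those with $|\Delta_l(d)|\le\epsilon$ for every $l\in\mathcal L$. When $\epsilon=0$, it is called a CDP-IDR.
\end{definition}

Set $\psi_l=I(S=1)/\pi(1|l)-I(S=0)/\pi(0|l)$. Since $P(S=s,L=l)=p_l\,\pi(s|l)$, the disparity of $d$ in stratum $l$ can be measured by
\begin{equation}\label{g}
g_l(d):=E\{I(L=l)\,\psi_l\,d\}=p_l\,\Delta_l(d).
\end{equation}
The constraint function of \citet{cui} is $G_l(\omega)=g_l\{I(\delta_R>\omega\psi_l)\}$. Thus $G_l(0)=g_l(d_0)$ and, by \eqref{g},
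\begin{equation}\label{G}
\begin{aligned}
G_l(\omega)={}&p_l\,P\{\delta_R>\omega/\pi(1|l)\mid S=1,L=l\}\\
&-p_l\,P\{\delta_R>-\omega/\pi(0|l)\mid S=0,L=l\}.
\end{aligned}
\end{equation}

\section{Methodology}

Given tolerances $\epsilon_l\in[0,\infty]$, we study the problem
\begin{equation}\label{P}
\max_d\ E(\delta_Rd)\quad\text{subject to}\quad |g_l(d)|\le\epsilon_l\ \text{ for all }l\in\mathcal L.
\end{equation}
An infinite tolerance leaves its stratum unconstrained.

\subsection{Conditional Demographic Parity IDR}

The case of zero tolerances is classical and shows where the work lies. Within stratum $l$, the rule $I(\delta_R>\omega\psi_l)$ maximizes the penalized value $v_l(d)-\omega g_l(d)$, because it maximizes the integrand at every point. If $G_l(\omega)=0$, this rule and all its feasible competitors have penalty zero, so it also has the largest value among them.

\subsection{Trade-off between Conditional Demographic Parity and Value}

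With a positive tolerance, feasible rules have different penalties $\omega g_l(d)$. The maximizer of the penalized value is still at least as good as any rule whose penalty is no larger than its own. Complementary slackness is normally used to show that every feasible rule is of this kind. We need less: it is enough that \emph{either} the competitor \emph{or} $d_0$ is of this kind, since $d_0$ is at least as good as the competitor. This holds for any real $\omega$ once the disparity of the maximizer lies between the other two disparities.

\begin{theorem}\label{main}
For each $l\in\mathcal L$, let $c_l$ be the point of $[-\epsilon_l,\epsilon_l]$ nearest to $G_l(0)$. If $G_l$ is continuous, then the equation $G_l(\omega)=c_l$ has a real root. For any choice of roots $\omega_l^*$, $l\in\mathcal L$, the rule
\begin{equation}\label{rule}
d^*=I\Big\{\delta_R-\sum_{l\in\mathcal L}I(L=l)\,\omega_l^*\,\psi_l>0\Big\}
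\end{equation}
solves problem \eqref{P}.
\end{theorem}

This contains Theorem 1 of \citet{cui}. Those authors assume that each $G_l$ is continuous. They take $\omega_l^*=0$ if $|G_l(0)|\le\epsilon$, a root of $G_l=\epsilon$ if $G_l(0)>\epsilon$, and a root of $G_l=-\epsilon$ if $G_l(0)<-\epsilon$. This is a root of $G_l=c_l$ for the tolerance $\epsilon_l=\epsilon$. Their conclusions are obtained by choosing the tolerances.
\begin{itemize}
\item[(a)] Fix $l$ and take $\epsilon_l=\epsilon$. For $k\ne l$, take $\epsilon_k=\infty$ and $\omega_k^*=0$. Then every $f$ with $|E\{I(f>0)I(L=l)\psi_l\}|\le\epsilon$ satisfies
\[
E\{\delta_RI(f>0)\}\le E\big[\delta_RI\{\delta_R-\omega_l^*I(L=l)\psi_l>0\}\big].
\]
This is their first assertion.
\item[(b)] Take $\epsilon_l=\epsilon$ for all $l$. Then $2d^*-1$ is the rule displayed in their theorem, and it is optimal under all the constraints in (a) jointly. This is their second assertion, with the constraints as written in their theorem.
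\item[(c)] Take $\epsilon_l=p_l\epsilon$ for all $l$. By \eqref{g}, $2d^*-1$ is an $\epsilon$-CDP-IDR in the sense of Definition 1.
\end{itemize}
\citet{cui} identify the problems in (b) and (c). The two agree when $\epsilon=0$ or $L$ is constant. The next example shows that the factor $p_l$ is needed in general.

\begin{example}
Let $X$ be uniform on $(0,1)$, and let $S$ and $L$ be Bernoulli$(1/2)$, all three independent. Take $R(a)=(X+S-1)a/2$, so that $\delta_R=X+S-1$. Then $G_l$ is continuous, and \eqref{G} gives $G_l(\omega)=1/2-2\omega$ on $[0,1/2]$. Let $\epsilon=1/4$. Choice (b) gives $\omega_l^*=1/8$ and treatment rates $3/4$ and $1/4$ in each stratum, which differ by $2\epsilon$. Choice (c) gives $\omega_l^*=3/16$ and rates $5/8$ and $3/8$, which differ by $\epsilon$.
\end{example}

\section{Further Theoretical Results}

The results of this section are not used in the proof of Theorem \ref{main}, and neither assumes continuity. They are proved in Supplementary B. A randomized rule is a measurable function $d(\boldsymbol Z)\in[0,1]$, interpreted as a probability of treatment.

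\begin{proposition}\label{ties}
Over randomized rules, problem \eqref{P} has a solution of the following form. In each stratum $l$, for some real $\omega_l^*$, it equals $1$ where $\delta_R>\omega_l^*\psi_l$ and $0$ where $\delta_R<\omega_l^*\psi_l$.
\end{proposition}

Thus continuity serves only to avoid randomizing at ties. The corresponding result for classification appears in \citet{zeng22,zeng24} and \citet{hou}.

\begin{proposition}\label{approx}
Let $\omega_l$, $l\in\mathcal L$, be arbitrary real numbers, and put $f_{\boldsymbol\omega}=\delta_R-\sum_lI(L=l)\omega_l\psi_l$. Let $\widehat f$ be an integrable decision function and $\widehat d=I(\widehat f>0)$. Every rule $d$ that is feasible for \eqref{P} satisfies
\[
E(\delta_Rd)-E(\delta_R\widehat d\,)\le E|\widehat f-f_{\boldsymbol\omega}|+\sum_{l\in\mathcal L}|\omega_l|\,|g_l(\widehat d\,)-c_l|.
\]
\end{proposition}

Applied conditionally on a training sample, this bounds the value loss of an estimated rule by the errors in its decision function and its disparities. The bound holds even when an estimated multiplier has the wrong sign, in which case complementary slackness fails.

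\section{Discussion}

The earlier arguments for a positive tolerance pass through the slackness identity $\omega_l^*G_l(\omega_l^*)=\epsilon_l|\omega_l^*|$, or its version with two multipliers. Reduced to essentials, the Neyman--Pearson route shows that $G_l$ is monotone, deduces the sign of the root, checks the identity in three cases, and bounds the penalty of each competitor by $\epsilon_l|\omega_l^*|$. The dual route obtains the identity from the subgradient condition at a minimizer of
\[
E\{I(L=l)(\delta_R-\omega\psi_l)_+\}+\epsilon_l|\omega|.
\]
To reach the present theorem, it must also identify the prescribed roots as minimizers. Our proof keeps the pointwise inequality common to both routes and uses the intermediate value theorem for existence. The steps just listed are replaced by a single choice between $d$ and $d_0$. Our comparison with \citet{cui} refers to the derivation in their main text, as we have not seen their supplement.

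Two limits of scope should be noted. First, the argument uses the fact that each stratum carries one scalar constraint. Some of the works cited above also treat several simultaneous constraints, which it does not cover. Second, Theorems 2 and 3 of \citet{cui}, on convergence rates for a neural network estimator, are separate results and are not addressed here.

\section*{Supplementary A: Proof of Theorem \ref{main}}

The segment from $G_l(0)$ to any point of $[-\epsilon_l,\epsilon_l]$ first meets that interval at $c_l$. Hence, with endpoints allowed,
\begin{equation}\label{between}
c_l\text{ lies between }G_l(0)\text{ and }x\quad\text{whenever }|x|\le\epsilon_l.
\end{equation}

\noindent{\it Existence.} By \eqref{G}, $G_l(\omega)\to\mp p_l$ as $\omega\to\pm\infty$. If $G_l$ is continuous, its range is therefore an interval containing $0$ and $G_l(0)$. By \eqref{between}, it contains $c_l$.

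\medskip
\noindent{\it Optimality.} The rule $d^*$ is feasible because $g_l(d^*)=c_l$. Let $d$ be feasible and fix $l$. By \eqref{between}, $\omega_l^*c_l$ lies between $\omega_l^*g_l(d_0)$ and $\omega_l^*g_l(d)$. So we can choose $u\in\{d_0,d\}$ with $\omega_l^*g_l(u)\le\omega_l^*c_l$. Then
\begin{equation}\label{chain}
\begin{aligned}
v_l(d)\le v_l(u)&=E\{I(L=l)(\delta_R-\omega_l^*\psi_l)\,u\}+\omega_l^*g_l(u)\\
&\le E\{I(L=l)(\delta_R-\omega_l^*\psi_l)\,d^*\}+\omega_l^*c_l=v_l(d^*).
\end{aligned}
\end{equation}
Both inequalities use the pointwise bound $yt\le yI(y>0)$ for $t\in[0,1]$, first with $y=\delta_R$ and then with $y=\delta_R-\omega_l^*\psi_l$. Summing over $l$ gives $E(\delta_Rd)\le E(\delta_Rd^*)$. \qed

\section*{Supplementary B: Proofs for Section 4}

\begin{proof}[Proof of Proposition \ref{ties}]
The chain \eqref{chain} holds for randomized rules, whatever values $d^*$ takes at ties, provided $g_l(d^*)=c_l$. It therefore suffices to find, in each stratum, a rule of the stated form with disparity $c_l$.

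If $c_l=G_l(0)$, take $d_0$. Otherwise $|c_l|<|G_l(0)|\le p_l$. By \eqref{G}, $G_l$ is non-increasing with limits $p_l$ and $-p_l$. Hence $\omega_l^*=\sup\{\omega:G_l(\omega)\ge c_l\}$ is finite, and
\[
G_l(\omega_l^*+)\le c_l\le G_l(\omega_l^*-).
\]
Again by \eqref{G}, these two limits are the disparities of the rules
\[
I(\delta_R>\omega_l^*\psi_l)+I(\delta_R=\omega_l^*\psi_l,\ S=s)
\]
for $s=0$ and $s=1$, respectively. Since $g_l$ is linear, a convex combination of the two rules has disparity $c_l$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{approx}]
Fix $l$, and use \eqref{between} to choose $u\in\{d_0,d\}$ with $\omega_lg_l(u)\le\omega_lc_l$. Since $\widehat f\,(u-\widehat d\,)\le0$ and $|u-\widehat d\,|\le1$, we have $f_{\boldsymbol\omega}(u-\widehat d\,)\le|\widehat f-f_{\boldsymbol\omega}|$. Together with $v_l(d)\le v_l(u)$, this gives
\[
\begin{aligned}
v_l(d)-v_l(\widehat d\,)&\le E\{I(L=l)f_{\boldsymbol\omega}(u-\widehat d\,)\}+\omega_l\{g_l(u)-g_l(\widehat d\,)\}\\
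&\le E\{I(L=l)|\widehat f-f_{\boldsymbol\omega}|\}+\omega_l\{c_l-g_l(\widehat d\,)\}.
\end{aligned}
\]
Bound the last term by its absolute value and sum over $l$.
\end{proof}

\end{document}
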